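\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\bn}{\overline{\nabla}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

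\begin{document}

\title{Consistent Optimality Systems for Multiscale Stackelberg Games with Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a deterministic Stackelberg game with many followers, Herty, Steffensen and Th\"unen showed formally that the three orders of optimization and mean-field limit give equivalent optimality systems if the followers' costate has zero conditional variance.
We assume smooth data with bounded derivatives, bounded leader controls and a continuous, compactly supported initial density.
Without convexity of the costs and on any time horizon, we prove that the variance condition holds at every optimal response, and that the three systems are equivalent there once their boundary conditions are made precise.
If the followers' value function has shocks, these systems can fail at every equilibrium.
We determine the missing term.
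At leader controls with a unique and nondegenerate response, the corrected systems are necessary for optimality, and the error of the mean-field limit is at most linear in the Prokhorov distance of the initial data.
For weak interaction this covers all leader controls.
\end{abstract}

\section{Introduction}

Stackelberg games describe decisions taken in a hierarchy: a leader commits to a strategy and the followers react optimally.
In models of energy markets or road tolling the followers are numerous, and one replaces them by a density.
The optimality conditions of the two levels and the mean-field limit can then be derived in different orders, and the results need not agree.

We study this question for the game of Herty, Steffensen and Th\"unen~\cite{HST}:
\begin{align}\label{game}
\begin{split}
\min_v\ &\int_0^T\Big[J^L\Big(v,\frac1N\sum_{i=1}^N\tilde m(\xi_i)\Big)+\frac\beta2|v|^2\Big]\dd t\\
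\text{s.t. }&\min_{w,\xi}\ \frac1N\sum_{i=1}^N\int_0^T\Big[J^F(\tilde m(\xi_i);v)+\frac\gamma2|w_i|^2\Big]\dd t\\
&\ \text{s.t. }\ \dot\xi_i=\frac1N\sum_{j=1}^NP(\xi_i,\xi_j)(\xi_j-\xi_i)+w_i,\qquad \xi_i(0)=\xi_{i,0}\in\R^n .
\end{split}
\end{align}
The limit $N\to\infty$ may be taken after both optimizations (Option~1, OOM), between them (Option~2, OMO) or before them (Option~3, MOO).
By \cite[Theorem~3.1]{HST}, the three optimality systems are equivalent provided the costate $\psi$ of the followers satisfies
\begin{equation}\label{var}
\operatorname{Var}\big(\psi(t)\,\big|\,\xi(t)\big)=0\qquad\text{for all }t .
\end{equation}
The derivation is formal, and the authors ask for a rigorous proof.

We work with smooth data having bounded derivatives, a compact convex set of leader control values, and a continuous, compactly supported initial density.
The dimension and the horizon are arbitrary, and the costs need not be convex.
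We first prove that \eqref{var} holds at every optimal response and that the three systems, with precise boundary conditions, are equivalent there.
No further hypothesis is needed for this.

We then ask whether these systems describe the equilibria of the game.
In general they do not.
A follower that starts on a shock of the value function is indifferent between several paths.
Such followers have zero mass, but a change of the leader control moves the shock, and this changes the leader's cost at first order.
We identify the resulting term and insert it in all three systems.
Call a leader control stable if its optimal response is unique and the linearized problem of the followers is nondegenerate.
At stable controls the corrected systems are necessary conditions, and the finite game converges with a rate.
Every control is stable if the interaction is weak, although the value function may still have shocks.
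An example shows that the correction cannot be omitted.

For single level problems, the relation between discrete and mean-field adjoints is studied in \cite{HR,BPTT} and the convergence of minimizers in \cite{FLOS}.
Bonnet and Rossi~\cite{BR} obtain Lipschitz optimal feedbacks under a coercivity condition, and Bressan and Nguyen~\cite{BN} study generic properties of nonconvex first order mean field games.
For stochastic Stackelberg games, convergence results are given in \cite{Dj} and rates for approximate equilibria in \cite{BHWY}.
To our knowledge, none of these works treats the leader's adjoint system in the presence of shocks.

Several ideas below come from elsewhere.
Mirrlees~\cite{Mi} observed that a nonconvex lower level cannot be replaced by its first-order conditions.
Terms caused by moving discontinuities are known in optimal taxation \cite{BD}, in the control of conservation laws \cite{Ul} and in semi-discrete optimal transport \cite{KMT}; see also \cite{EZ} for the linearization of Hamilton--Jacobi equations.
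Our notion of stability and the compactness argument that uses it are modeled on Briani and Cardaliaguet~\cite{BC}, who treat games with diffusion.
Adding a small multiple of the leader's cost to that of the followers is the value function penalty of bilevel optimization \cite{YZ,KKWN}.
We also use an oscillation estimate of Carlier, Delalande and M\'erigot~\cite{CDM}.
The main new steps are Lemmas~\ref{lem:lip} and~\ref{lem:lin}, which estimate and linearize the response of a population with no assumption on the singular set.

Section~\ref{sec:2} treats the followers' level.
Section~\ref{sec:3} contains the three systems and the main theorem.
In Section~\ref{sec:4} we approximate the leader's gradient by particles, and Section~\ref{sec:5} gives the example.
Appendix~\ref{app} compares our notation with that of~\cite{HST}.

\section{Single Level Problems}\label{sec:2}

Write $K(\xi,\hat\xi)=P(\xi,\hat\xi)(\hat\xi-\xi)$ and $F(\xi,v)=J^F(\tilde m(\xi);v)$.
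The numbers $T,\beta,\gamma>0$ are arbitrary.
We assume throughout:
\begin{itemize}
\item[(A1)] The leader controls take values in a compact convex set $U\subset\R^{n_L}$. The functions $K,\tilde m,F,J^L$ are smooth. Each derivative of positive order of $K$, $\tilde m$ and $F(\cdot,v)$ is bounded, uniformly in $v\in U$.
\item[(A2)] The initial distribution is $\mu_0=\rho\dd x$, where $\rho$ is continuous with compact support $\Omega$. The points $\xi_{i,0}$ lie in $\Omega$.
\end{itemize}
Let $\cU$ be the set of measurable $v:[0,T]\to U$ with the $L^2$ distance.
Let $\delta_N$ be the Prokhorov distance between $\frac1N\sum_i\delta_{\xi_{i,0}}$ and $\mu_0$, and put $\delta_\infty=0$.
Since $\rho$ is bounded, $1/N\le C\delta_N$.
We write $d_1$ for the Wasserstein distance of order one, $\zeta=(\xi,\psi)\in\R^{2n}$, and $\JJ(a,b)=(b,-a)$.
Initial values of $\zeta$ are denoted by $(x,p)$.

We first consider followers who move independently in a given field, and then interacting followers.
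The proofs are in Section~\ref{sec:23}.

\subsection{Individual Control in a Given Field}

Fix $R>0$. Let $\cC$ be the convex set of Hamiltonians
\[
H(t,\xi,\psi)=-\frac{|\psi|^2}{2\gamma}+\psi\cdot b(t,\xi)+c(t,\xi),
\]
where $b,c$ are measurable in $t$ and $C^3$ in $\xi$, and where $b(t,0)$, $c(t,0)$ and the $\xi$-derivatives of orders one to three are bounded by $R$.
For $H\in\cC$ let $u(t,x)$ be the minimum of
\[
A(\xi)=\int_t^T\Big[\frac\gamma2|\dot\xi-b(s,\xi)|^2+c(s,\xi)\Big]\dd s
\]
over $H^1$ paths with $\xi(t)=x$, and put $u_0=u(0,\cdot)$.
Minimizers exist, and together with the costate $\psi=-\gamma(\dot\xi-b)$ they solve
\begin{equation}\label{ham}
\dot\zeta=\JJ\nabla H(t,\zeta),\qquad\psi(T)=0 .
\end{equation}
By Gronwall's lemma every solution of \eqref{ham} satisfies $|\psi|\le C_0$.
Here and in the rest of this subsection, constants are uniform over $\cC$.

Let $Z_t$ be the flow of $\JJ\nabla H$ from time $0$, and let $M(x)=M^H(x)$ be the set of initial costates of the minimizers from $(0,x)$.
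Fix a closed ball $B'\subset\R^n$ such that $B=B'\times B'$ contains the unit neighborhood of $Z_t(x,p)$ whenever $H\in\cC$, $\operatorname{dist}(x,\Omega)\le1$ and $|p|\le C_0$.
Differences of Hamiltonians are measured in the Banach space $X$ of functions $h$ on $[0,T]\times B$ that are affine in $\psi$, with norm
\[
\|h\|^2=\int_0^T\|h(t,\cdot)\|_{C^2(B)}^2\dd t .
\]
The linearization of the flow in the direction $h\in X$ is
\begin{equation}\label{lin}
\dot\eta=\JJ\big(D^2H(t,\zeta)\,\eta+\nabla h(t,\zeta)\big),\qquad\eta=(\eta^\xi,\eta^\psi).
\end{equation}
A minimizer from $(t,x)$ is \emph{conjugate} if \eqref{lin} with $h=0$ has a nonzero solution along it with $\eta^\xi(t)=\eta^\psi(T)=0$.
Let $\cR$ be the set of points $(t,x)$ whose minimizer is unique and not conjugate.
Denote its time slices by $\cR_t$ and put $\Sigma=\R^n\setminus\cR_0$.

The first lemma is classical for data that are smooth in time, see \cite{CS}.

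\begin{lemma}[Regular Points]\label{lem:reg}
Let $H\in\cC$. After enlarging $C_0$ the following hold.
\begin{enumerate}
\item[(a)] $D^2u(t,\cdot)\le C_0\Id$, and the convex hull of $M(x)$ is the superdifferential of $u_0$ at $x$. The map $(x,H)\mapsto M^H(x)$ has a closed graph for $\operatorname{dist}(x,\Omega)\le1$.
\item[(b)] $\cR$ is relatively open, $\nabla u$ is $C^2$ in space on $\cR$, and $\Sigma$ is a closed Lebesgue null set. Every minimizer lies in $\cR$ after its initial time, and $\psi=\nabla u(t,\xi)$ there.
\item[(c)] Along the minimizer from $x\in\cR_0$ one has $|D^2u(t,\xi(t))|\le C(1+|D^2u_0(x)|)$.
\end{enumerate}
\end{lemma}

The response of the population to the field $H$ is thus the curve of measures
\[
f^H_t=(Z_t)_\#(\id,\nabla u_0)_\#\mu_0 .
\]
A single follower may react discontinuously to $H$, but the population does not.

\begin{lemma}[Lipschitz Response]\label{lem:lip}
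For $H\in\cC$ and $r>0$ there is a function $\omega_r$ on $\Omega$ with $\int_\Omega\omega_r\dd x\le Cr$ and the following property.
If $H'\in\cC$ and $x,x'\in\Omega$ satisfy $\|H'-H\|\le r$ and $|x'-x|\le r$, then
\[
|p'-p|\le\omega_r(x)\qquad\text{for all }p\in M^H(x),\ p'\in M^{H'}(x').
\]
In particular, $\sup_td_1(f^H_t,f^{H'}_t)\le C\|H-H'\|$.
\end{lemma}

To differentiate $f^H$ we need some facts on the $BV_{\rm loc}$ function $\nabla u_0$, see \cite[Chapter~3]{AFP}.
By semiconcavity, $|D^2u_0|$ is bounded on bounded sets, uniformly over $\cC$.
It vanishes on $\cH^{n-1}$-null sets, and $\cH^{n-1}$-almost every point is either an approximate continuity point of $\nabla u_0$ or lies in its jump set $\Sigma_j$.
The blow-up of $u_0$ at $x$ is $y\mapsto\min_{p\in M(x)}p\cdot y$.
Hence $M(x)$ is a single point in the first case.
In the second case its convex hull is a segment parallel to the jump normal $\nu$, whose end points are the one-sided limits of $\nabla u_0$.

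Let $p^-(x)$ and $p^+(x)$ be the lexicographically least and greatest elements of $M(x)$.
Then $D^2u_0=-|p^+-p^-|\,\nu\otimes\nu\,\cH^{n-1}$ on $\Sigma_j$.
For $\varphi\in C^1(\R^{2n})$ put
\[
\bn\varphi(x,q,q')=\int_0^1\nabla_p\varphi\big(x,q+\tau(q'-q)\big)\dd\tau .
\]
Vol'pert's chain rule \cite[Theorem~3.96]{AFP} reads
\begin{equation}\label{volpert}
D[\varphi(\cdot,\nabla u_0)]=\nabla_x\varphi(\cdot,\nabla u_0)\dd x+D^2u_0\,\bn\varphi(\cdot,p^-,p^+).
\end{equation}

A \emph{switching measure} is a finite measure $\Lambda$ with values in the positive semidefinite symmetric matrices, concentrated on $\{(x,q,q'):x\in\Sigma\cap\Omega,\ q,q'\in M(x)\}$, such that
\begin{equation}\label{balance}
(\pr_x)_\#\big(\Lambda\,\bn\varphi\big)=-\rho\,D[\varphi(\cdot,\nabla u_0)]\big|_\Sigma\qquad\text{for all }\varphi\in C^1 .
\end{equation}
Let $\cS=\cS(H)$ be the set of switching measures, and let $\cM=\{(x,q):x\in\Omega,\ q\in M(x)\}$.

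\begin{lemma}[Switching Measures]\label{lem:sw}
\leavevmode
\begin{enumerate}
\item[(a)] $\cS$ contains $\Lambda^*=(\id,p^-,p^+)_\#(-\rho D^2u_0|_\Sigma)$, and all its elements have the $x$-marginal $-\rho D^2u_0|_\Sigma$. Thus $\cS=\{0\}$ if and only if $\rho D^2u_0$ is absolutely continuous.
\item[(b)] If $\Lambda\in\cS$ and $\varphi\in C^1$ vanishes on $\cM$, then $\Lambda\bn\varphi=0$.
\item[(c)] Every $\Lambda\in\cS$ agrees with $\Lambda^*$, up to exchanging $q$ and $q'$, provided that
\begin{equation}\label{two}
M(x)\text{ has at most two elements for $\cH^{n-1}$-almost every $x$ with }\rho(x)>0 .
\end{equation}
\end{enumerate}
\end{lemma}

For $h\in X$ and $\Lambda\in\cS\cup\{0\}$ define the \emph{switching term} $\kappa$ by
\begin{equation}\label{kappa}
\langle\kappa_t,\varphi\rangle=-\int\bn(\varphi\circ Z_t)\cdot\mathrm d\Lambda\,\bn I,\qquad I(x,p)=\int_0^Th(t,Z_t(x,p))\dd t .
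\end{equation}
For $x\in\cR_0$ near $\Omega$, let $\eta_t(x)$ solve \eqref{lin} along $\zeta_t(x)=Z_t(x,\nabla u_0(x))$ with
\begin{equation}\label{eta0}
\eta_0(x)=\big(0,\nabla_x[I(x,\nabla u_0(x))]\big),
\end{equation}
and set
\begin{equation}\label{R}
\langle(R_\Lambda h)_t,\varphi\rangle=\int\nabla\varphi(\zeta_t)\cdot\eta_t\dd\mu_0+\langle\kappa_t,\varphi\rangle .
\end{equation}
Since $|D^2u_0|(\Omega)\le C$, we have
\begin{equation}\label{Rbound}
|\langle(R_\Lambda h)_t,\varphi\rangle|\le C\|h\|\,\|\varphi\|_{C^1(B)} .
\end{equation}

\begin{lemma}[Linearized Response]\label{lem:lin}
Let $H_k,H_k'\in\cC$ converge to $H\in\cC$, let $\eps_k\to0$ be positive, and suppose that $h_k=(H'_k-H_k)/\eps_k$ converges to $h$ in $X$.
Then there are a subsequence and $\Lambda\in\cS(H)$ such that
\[
\frac1{\eps_k}\int\varphi\dd\big(f_t^{H'_k}-f_t^{H_k}\big)\to\langle(R_\Lambda h)_t,\varphi\rangle\qquad\text{for all }t\in[0,T],\ \varphi\in C^1 .
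\]
\end{lemma}

\subsection{Interacting Followers}

A strategy of the followers is a probability measure $\pi$ on $H^1(0,T;\R^n)$ with finite second moment.
For $N<\infty$ it is the empirical measure of $N$ paths that start at the points $\xi_{i,0}$.
For $N=\infty$ it is any such measure with initial marginal $\mu_0$.
Let $\mu_t$ be its time marginals, $b^\pi(t,\xi)=\int K(\xi,\cdot)\dd\mu_t$ and $m^\pi(t)=\int\tilde m\dd\mu_t$.
The two costs in \eqref{game} are
\[
\cF(v,\pi)=\iint_0^T\Big[F(\xi,v)+\frac\gamma2|\dot\xi-b^\pi(t,\xi)|^2\Big]\dd t\dd\pi,\qquad
\cL(v,\pi)=\int_0^T\Big[J^L(v,m^\pi)+\frac\beta2|v|^2\Big]\dd t .
\]
An \emph{optimal response} to $v$ is a global minimizer of $\cF(v,\cdot)$.
To a strategy we associate the law $f_t$ of $(\xi(t),\psi(t))$, where $\psi=-\gamma(\dot\xi-b^\pi)$.
We also put
\begin{gather*}
H_v=-\frac{|\psi|^2}{2\gamma}+F(\xi,v(t)),\qquad\ell^\pi(t,\xi)=\nabla_mJ^L(v(t),m^\pi(t))\cdot\tilde m(\xi),\\
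W(\zeta,\hat\zeta)=\psi\cdot K(\xi,\hat\xi)+\hat\psi\cdot K(\hat\xi,\xi),\qquad(\cW\sigma)(t,\zeta)=\langle\sigma_t,W(\zeta,\cdot)\rangle .
\end{gather*}
The case $\eps=0$ of the next lemma does not involve $J^L$ and shows that optimal responses stay in a fixed bounded set.
We may therefore alter $J^L$ for large $|m|$ and assume that its derivatives are bounded.

\begin{lemma}[Optimal Responses]\label{lem:resp}
The constant $R$ can be chosen such that the following holds for all $v\in\cU$, $\eps\in[0,1]$ and $N\le\infty$.
The functional $\cF(v,\cdot)+\eps\cL(v,\cdot)$ has a minimizer.
For every minimizer $\pi$, the Hamiltonian
\begin{equation}\label{fix}
H=H_v+\eps\ell^\pi+\cW f
\end{equation}
belongs to $\cC$, and $\pi$-almost every path solves \eqref{ham}.
If $N=\infty$, then $f=f^H$.
If $N$ is finite and large, then each $\xi_i$ is a minimizer, with costate $\psi_i$, for some $H_i\in\cC$ with $\|H_i-H\|\le C/N$.
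In all cases $\sup_td_1(f_t,f^H_t)\le C\delta_N$.
\end{lemma}

We fix this $R$.
By Lemmas~\ref{lem:reg} and~\ref{lem:resp}, optimal responses for $N=\infty$ are given by the feedback $w=-\nabla u/\gamma$.
Conversely, by the superposition principle \cite[Theorem~8.2.1]{AGS}, a solution of the controlled continuity equation with finite control energy is represented by a strategy of the same cost.
So our followers' problem has the same solutions as the mean-field problem of \cite{HST}.

\subsection{Proof of Lemmas~\ref{lem:reg}--\ref{lem:resp}}\label{sec:23}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
(a) Translate a minimizer from $(t,x)$ by a constant vector $y$. Taylor's formula and the costate equation give
\begin{equation}\label{shift}
A(\xi+y)\le A(\xi)+\psi(t)\cdot y+\tfrac12C_0|y|^2 .
\end{equation}
So $u(t,\cdot)$ is semiconcave and $\psi(t)$ is a supergradient.
Flows and actions depend continuously on $(t,x,H)$, so limits of minimizers are minimizers.
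In particular, $M(x)$ contains all limits of gradients of $u_0$ at $x$.
Their convex hull is the superdifferential \cite[Theorem~3.3.6]{CS}.

(b) Let $(Y_t(y),Q_t(y))$ solve \eqref{ham} with final value $(y,0)$. This map is $C^2$ in $y$.
A minimizer from $(t,x)$ ending at $y$ is conjugate exactly when $DY_t(y)$ is singular.
Hence $\Sigma$ is a null set by the theorems of Rademacher and Sard.
If $(t,x)\in\cR$, all minimizers from nearby points end near $y$.
By the inverse function theorem they are unique and not conjugate, and $\nabla u(t,\cdot)=Q_t\circ Y_t^{-1}$ locally.

Now let $\xi$ be a minimizer from time $t_0$, and let $t_0<t<T$; the case $t=T$ is trivial.
Replacing its tail by any minimizer from $(t,\xi(t))$ gives a minimizer that agrees with $\xi$ on $[t_0,t]$.
Both solve \eqref{ham}, so they coincide.
Suppose that $\eta$ solves \eqref{lin} with $h=0$ and $\eta^\xi(t)=\eta^\psi(T)=0$.
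Integration by parts shows that the second variation
\[
\int_{t_0}^T\big[\gamma|\dot z-Db\,z|^2+z\cdot D^2_\xi H\,z\big]\dd s,\qquad z(t_0)=0,
\]
vanishes at $z=\mathbf 1_{[t,T]}\eta^\xi$.
The second variation is nonnegative, so $z$ minimizes it and solves its linear Euler--Lagrange system on $[t_0,T]$.
Since $z=0$ on $[t_0,t]$, we get $\eta=0$.

(c) The matrix $S=D^2u(t,\xi(t))=DQ_t(DY_t)^{-1}$ satisfies
\begin{equation}\label{ric}
\dot S=\gamma^{-1}S^2-Db^\top S-S\,Db-D^2_\xi H .
\end{equation}
Thus $\frac{\mathrm d}{\mathrm dt}\operatorname{tr}S\ge\gamma^{-1}|S|^2-C|S|-C\ge-C'$.
Together with $S\le C_0\Id$ this proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Costates are bounded, so we may assume that $r$ is small.
Let $o(x,r)$ be the diameter of $\bigcup_{|y-x|\le r}M^H(y)$.
A convex function $\phi$ satisfies
\[
\operatorname{diam}\partial\phi(B_r(x))\le Cr^{1-n}\Delta\phi(B_{4r}(x)),
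\]
by \cite[Lemma~2.3]{CDM} and the Poincar\'e inequality.
We apply this to $\phi=\frac12C_0|x|^2-u_0$ and integrate in $x$. Fubini's theorem gives $\int_\Omega o(x,r)\dd x\le Cr$.

Let $d=|p'-p|>0$ and $e=(p'-p)/d$.
For a constant $L$ chosen below, put $z=-Lre$ and take $q\in M^H(x'+z)$.
Let $\xi$ be the $H$-minimizer with initial data $(x'+z,q)$, and let $\xi'$ be the $H'$-minimizer with initial data $(x',p')$.
Denote the actions by $A$ and $A'$, and put $\Delta=A'-A$.
Optimality gives $A(\xi)\le A(\xi'+z)$ and $A'(\xi')\le A'(\xi-z)$.
We add these inequalities and apply \eqref{shift} to $A'(\xi'+z)$ and $A(\xi-z)$:
\[
0\le(p'-q)\cdot z+C_0|z|^2+\Delta(\xi-z)-\Delta(\xi'+z).
\]
If $H'-H=\psi\cdot h_1+h_0$, the integrand of $\Delta$ is $-\gamma(\dot\xi-b)\cdot h_1+\frac\gamma2|h_1|^2+h_0$.
So $\Delta$ is $Cr$-Lipschitz in the $H^1$ norm on paths in $B'$ with bounded velocity.
By Gronwall's lemma $\|\xi-\xi'\|_{H^1}\le C(|z|+|q-p'|+r)$. Hence
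\[
0\le(p'-q)\cdot z+C_0|z|^2+C_1r\,(|z|+|q-p'|+r),
\]
with $C_1$ independent of $L$ as long as $(L+1)r\le1$.
Put $o=o(x,(L+1)r)$. Then $|q-p|\le o$, and division by $r$ gives
\[
L(d-o)\le C_1(d+o)+\big(C_0L^2+C_1L+C_1\big)r .
\]
For $L=2C_1$ this yields $d\le3o+Cr=:\omega_r(x)$.
The last assertion follows with $x'=x$ and Gronwall's lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sw}]
(a) By Lemma~\ref{lem:reg}, $D^2u_0|_\Sigma$ is the singular part of $D^2u_0$ and is negative semidefinite.
Then \eqref{volpert} gives $\Lambda^*\in\cS$.
The marginal is obtained by taking the coordinates of $p$ as $\varphi$ in \eqref{balance}.

Two consequences will be used.
Outside $\Sigma_j$ we have $q=q'=\nabla u_0(x)$ almost everywhere with respect to $\Lambda$, so $\Lambda=\Lambda^*$ there.
Over $\Sigma_j$ the marginal is a multiple of $\nu\otimes\nu$.
Since $\Lambda$ is positive semidefinite, it follows that $\Lambda=\nu\otimes\nu\,\lambda$ there, with a scalar measure $\lambda\ge0$.
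Moreover $q'-q$ is parallel to $\nu$, so
\begin{equation}\label{quot}
\nu\cdot\bn\varphi(x,q,q')=\frac{\varphi(x,q')-\varphi(x,q)}{(q'-q)\cdot\nu}\qquad\text{if }q\ne q' .
\end{equation}

(b) Let $\chi\in C^1$. The function $\chi\varphi$ vanishes on $\cM$.
By \eqref{quot}, $\Lambda\bn(\chi\varphi)=0$ on $\{q\ne q'\}$.
On $\{q=q'\}$ we have $\bn(\chi\varphi)=\chi\nabla_p\varphi$.
The right-hand side of \eqref{balance} vanishes for $\chi\varphi$, so $\int_{\{q=q'\}}\chi(x,q)\dd\Lambda\,\nabla_p\varphi=0$.
Since $\chi$ is arbitrary, the claim follows.

(c) Disintegrate $\lambda$ with respect to $x$.
Let $a^\pm(x)$ be the weights of the pairs $(p^\pm,p^\pm)$; the remaining weight sits on $(p^-,p^+)$ and $(p^+,p^-)$.
Compare \eqref{balance} for $\Lambda$ and $\Lambda^*$ on a countable dense family of functions $\varphi$.
For almost every $x$, and then for all $\varphi$, we obtain
\[
a^-\,\nu\cdot\nabla_p\varphi(x,p^-)+a^+\,\nu\cdot\nabla_p\varphi(x,p^+)=(a^-+a^+)\,\nu\cdot\bn\varphi(x,p^-,p^+).
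\]
Choose $\varphi$ with $\varphi(x,p^\pm)=0$ and $\nu\cdot\nabla_p\varphi(x,p^\pm)=1$. By \eqref{quot}, $a^\pm=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
For $s\in[0,1]$, let $u^s$ be the value function at time $0$ of $H_k+s\eps_kh_k\in\cC$.
Let $p^\pm_s$ be its extreme costates, and let $I^s$ be the integral of $h_k$ along its flow, as in \eqref{kappa}.
We omit the index $k$ on these objects.
The functions $p^\pm_s(x)$ are Borel in $(s,x)$ by the closed graph property.

\emph{An exact formula.}
The function $s\mapsto u^s(x)$ is Lipschitz.
Where it is differentiable, its derivative equals the derivative of the action of any minimizer.
Thus $\partial_su^s=\eps_kI^s(x,\nabla u^s)$ almost everywhere.
Let $\varrho_\delta$ be a radial mollifier and $u^s_\delta=\varrho_\delta*u^s$.
For $\chi\in C^1$ we get
\[
\frac{\mathrm d}{\mathrm ds}\int\rho\,\chi(x,\nabla u^s_\delta)\dd x
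=\eps_k\int\varrho_\delta*\big[\rho\,\nabla_p\chi(\cdot,\nabla u^s_\delta)\big]\cdot\mathrm dD[I^s(\cdot,\nabla u^s)] .
\]
As $\delta\to0$, the convolution converges boundedly and $\cH^{n-1}$-almost everywhere to $\rho\,\bn\chi(\cdot,p_s^-,p_s^+)$.
This is clear at points with a unique minimizer, where $\nabla u^s$ is continuous.
At a jump point, with $\nu$ suitably oriented,
\[
\nabla u^s_\delta(x+\delta y)\to p_s^-+\Xi(y\cdot\nu)(p_s^+-p_s^-),
\]
where $\Xi$ is the distribution function of $y\cdot\nu$ under $\varrho_1$.
The claim follows because $\Xi(y\cdot\nu)$ is uniformly distributed on $[0,1]$.
Dominated convergence gives
\begin{equation}\label{exact}
\frac1{\eps_k}\int\big[\chi(x,\nabla u^1)-\chi(x,\nabla u^0)\big]\dd\mu_0=\int_0^1\!\!\int\rho\,\bn\chi(\cdot,p^-_s,p^+_s)\cdot\mathrm dD[I^s(\cdot,\nabla u^s)]\dd s .
\end{equation}

\emph{The switching measure.}
The measures
\[
\Gamma_k=\int_0^1(\id,p^-_s,p^+_s)_\#\big[\rho\,(C_0\Id\dd x-D^2u^s)\big]\dd s
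\]
are positive semidefinite, with bounded mass and support.
Let $\Gamma$ be the weak limit of a subsequence.
By the closed graph property, $\Gamma$ is concentrated on triples with $x\in\Omega$ and $q,q'\in M(x)$.
The same property gives $\nabla u^s\to\nabla u_0$ in $L^1$ near $\Omega$, uniformly in $s$.
Since $\rho$ is continuous, $\rho D[\chi(\cdot,\nabla u^s)]$ converges weakly to $\rho D[\chi(\cdot,\nabla u_0)]$.
Passing to the limit in \eqref{volpert}, we find
\[
(\pr_x)_\#(\Gamma\bn\chi)=\rho\,(\nabla_x\chi+C_0\nabla_p\chi)(\cdot,\nabla u_0)\dd x-\rho\,D[\chi(\cdot,\nabla u_0)] .
\]
Hence the restriction $\Lambda$ of $\Gamma$ to $\{x\in\Sigma\}$ belongs to $\cS(H)$.
Over $\cR_0$, the measure $\Gamma$ is the image of $\rho(C_0\Id-D^2u_0)\dd x$ under $(\id,\nabla u_0,\nabla u_0)$.

\emph{The limit.}
Let $Z^k$ and $Z'^k$ be the flows of $H_k$ and $H_k'$.
The quotient in the lemma is the sum of
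\[
\frac1{\eps_k}\int(\varphi\circ Z'^k_t-\varphi\circ Z^k_t)(x,\nabla u^1)\dd\mu_0
\]
and of \eqref{exact} with $\chi=\varphi\circ Z^k_t$.
The first term tends to $\int\nabla\varphi(\zeta_t)\cdot\eta^0_t\dd\mu_0$, where $\eta^0$ solves \eqref{lin} with initial value zero.
In the second term, $\varphi\circ Z^k_t\to\tilde\varphi:=\varphi\circ Z_t$ and $I^s\to I$ in $C^1$, uniformly in $s$.
By \eqref{volpert} it tends to
\[
\int\nabla_p\tilde\varphi\cdot(\nabla_xI+C_0\nabla_pI)\dd\mu_0-\int\bn\tilde\varphi\cdot\mathrm d\Gamma\,\bn I
=\int_{\cR_0}\nabla_p\tilde\varphi\cdot\nabla_x[I(x,\nabla u_0)]\dd\mu_0+\langle\kappa_t,\varphi\rangle .
\]
Since $\eta_t=\eta^0_t+DZ_t\,\eta_0$, the two limits add up to \eqref{R}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resp}]
By Gronwall's lemma, the control energy bounds $\int\|\xi\|^2_{H^1}\dd\pi$.
The other cost terms grow at most linearly.
Minimizing sequences are therefore tight in $C([0,T];\R^n)$, their fields $b^\pi$ converge locally uniformly along a subsequence, and lower semicontinuity gives a minimizer $\pi$.

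Let $N=\infty$, and let $A$ be the action of the Hamiltonian \eqref{fix}.
At this stage the bounds on its coefficient $c$ are only square integrable in time.
Differentiating the cost along $\pi+\tau(\pi'-\pi)$ gives $\int A\dd\pi\le\int A\dd\pi'$ for every strategy $\pi'$.
Fix $z\in H^1$ with $z(0)=0$, and let $\pi'$ replace $\xi$ by $\xi(0)+z$ whenever this lowers $A$.
It follows that $A(\xi)\le A(\xi(0)+z)$ almost surely.
Taking a countable dense set of $z$ shows that almost every path minimizes $A$, and so solves \eqref{ham}.
For $N<\infty$, \eqref{ham} is the Euler--Lagrange system of the cost.

In both cases $|\dot\psi|\le C(1+|\psi|+\int|\hat\psi|\dd f_t)$ and $\psi(T)=0$.
Gronwall's lemma bounds first the mean of $|\psi|$, then $\psi$, and in the same way $\xi$.
So the bounds defining $\cC$ hold for $H$ with a constant that depends only on the data, and we let $R$ exceed it by one.
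For $N=\infty$, Lemma~\ref{lem:reg} now gives $f=f^H$.

Let $N<\infty$ and fix all paths but the $i$-th.
Then $\xi_i$ minimizes the action with coefficients
\begin{align*}
b_i(t,y)&=b^\pi(t,y)+\tfrac1N\big[K(y,y)-K(y,\xi_i)\big],\\
c_i(t,y)&=F(y,v)+\frac\gamma2\sum_{j\ne i}\Big|w_j-\frac{K(\xi_j,y)-K(\xi_j,\xi_i)}N\Big|^2+\eps NJ^L\Big(v,m^\pi+\frac{\tilde m(y)-\tilde m(\xi_i)}N\Big),
\end{align*}
where $w_j=-\psi_j/\gamma$.
Up to a function of $t$, they differ from the coefficients of $H$ by $O(1/N)$ in $C^3$ on bounded sets.
Multiply this difference by a cutoff that equals one on $B'$.
For large $N$ we obtain $H_i\in\cC$.
Both $\xi_i$ and the minimizers of $H_i$ from $\xi_{i,0}$ stay in $B'$, so $\xi_i$ is one of them.
Its costate is $\psi_i$ because $b_i(t,\xi_i)=b^\pi(t,\xi_i)$.

By Strassen's theorem \cite[Section~11.6]{Du}, the two initial distributions can be coupled so that the points are within distance $\delta_N$ outside a set of probability $\delta_N$.
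Lemma~\ref{lem:lip} with $r=C\delta_N$ gives $d_1(f_0,f^H_0)\le C\delta_N$, and both measures are transported by the same Lipschitz flow.
For bounded $N$ the estimate is trivial.
\end{proof}

\section{Stackelberg Game}\label{sec:3}

Fix $v\in\cU$ and an optimal response $\pi$ for $N=\infty$.
Let $H=H_v+\cW f$ and $\ell=\ell^\pi$, and put
\[
\Psi=-u,\qquad V=b^\pi+\gamma^{-1}\nabla\Psi .
\]
Then $\partial_tf+\dv(f\,\JJ\nabla H)=0$, which is the state equation of Options~1 and~2.
The state equations of Option~3 are $\partial_t\mu+\dv(\mu V)=0$ and $\partial_t\Psi=H(t,\xi,-\nabla\Psi)$ with $\Psi(T)=0$.
They hold by Lemmas~\ref{lem:reg} and~\ref{lem:resp} and dynamic programming, the second one on $\cR$ for almost every $t$.

We now state the leader's adjoint systems for a given $\Lambda\in\cS\cup\{0\}$.
Each option has multipliers, which are driven by a function $h\in X$ and which define a distribution $\sigma_t$ on phase space.
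Each system is closed by
\begin{equation}\label{close}
h=\ell+\cW\sigma .
\end{equation}
The term $\kappa$ is given by \eqref{kappa}, and transport equations are understood along their characteristics.

\paragraph{Option 1.}
The unknown is a curve of probability measures $g_t$ in $(\zeta,\theta)\in\R^{2n}\times\R^{2n}$, with finite first moments and $\zeta$-marginal $f_t$:
\begin{gather}\label{O1}
\begin{gathered}
\partial_tg+\dv_\zeta(g\,\JJ\nabla H)-\dv_\theta\big(g\,[D^2H\,\JJ^\top\theta+\nabla h]\big)=0,\qquad
\theta^\psi=0\ \ g_0\text{-a.e.},\quad\theta^\xi=0\ \ g_T\text{-a.e.},\\
\langle\sigma_t,\varphi\rangle=\int\nabla\varphi\cdot\JJ^\top\theta\dd g_t+\langle\kappa_t,\varphi\rangle .
\end{gathered}
\end{gather}

\paragraph{Option 2.}
The unknown $\Theta(t,\cdot)$ is $C^1$ on $Z_t(O)$, for some open set $O$ with $f_0(O)=1$, and $\nabla\Theta\in L^1(f_t)$:
\begin{gather}\label{O2}
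\begin{gathered}
\partial_t\Theta+\JJ\nabla H\cdot\nabla\Theta=h,\qquad\nabla_\psi\Theta(0,\cdot)=0\ \ f_0\text{-a.e.},\quad\Theta(T,\xi,0)=0,\\
\langle\sigma_t,\varphi\rangle=-\int\nabla\varphi\cdot\JJ^\top\nabla\Theta\dd f_t+\langle\kappa_t,\varphi\rangle .
\end{gathered}
\end{gather}

\paragraph{Option 3.}
Let $\Omega_t=\pr_\xi Z_t(\cM)$, which is a compact subset of $\cR_t$ for $t>0$.
Write $\varphi^\Psi_t=\varphi(\cdot,-\nabla\Psi(t,\cdot))$.
For $t>0$, the unknowns are a $C^1$ function $\Phi_1(t,\cdot)$ near $\Omega_t$ and a distribution $\Phi_2(t)$ of order at most one supported in $\Omega_t$:
\begin{gather}\label{O3}
\begin{gathered}
\partial_t\Phi_1+V\cdot\nabla\Phi_1=h(t,\xi,-\nabla\Psi),\qquad\Phi_1(T)=0,\\
\partial_t\Phi_2+\dv(V\Phi_2)=\dv\big(\mu\,[\nabla_\psi h+\gamma^{-1}\nabla\Phi_1]\big),\\
\lim_{t\downarrow0}\langle\Phi_2(t),\varphi^\Psi_t\rangle=-\langle\kappa_0,\varphi\rangle\quad\text{for all }\varphi\in C^1(B),\\
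\langle\sigma_t,\varphi\rangle=-\langle\Phi_2(t),\varphi^\Psi_t\rangle-\int\nabla_\psi\varphi(\xi,-\nabla\Psi)\cdot\nabla\Phi_1\dd\mu_t .
\end{gathered}
\end{gather}
The equation for $\Phi_2$ means that, for every $\chi$ that is $C^1$ in space and constant along the flow of $V$,
\begin{equation}\label{dual}
\langle\Phi_2(t),\chi(t)\rangle\Big|_{t_1}^{t_2}=-\int_{t_1}^{t_2}\!\!\int\nabla\chi\cdot[\nabla_\psi h+\gamma^{-1}\nabla\Phi_1]\dd\mu_t\dd t,\qquad0<t_1<t_2\le T .
\end{equation}

In all three options, the condition on the leader control is
\begin{equation}\label{stat}
\int_0^T\cG\cdot(v'-v)\dd t\ge0\quad\text{for all }v'\in\cU,\qquad
\cG(t)=\nabla_vJ^L(v,m^\pi)+\beta v+\langle\sigma_t,\nabla_vF(\cdot,v)\rangle .
\end{equation}
It reduces to $\cG(t)=0$ where $v(t)$ is interior to $U$.
For $\Lambda=0$ these are the three systems of \cite{HST}, see Appendix~\ref{app}.

We call $v$ \emph{stable} if it has exactly one optimal response for $N=\infty$ and if, for every $\Lambda\in\cS$, the equation $h=\cW R_\Lambda h$ has no nonzero solution in $X$.
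Whenever the optimal response $\pi$ to $v$ is unique, we write $j(v)=\cL(v,\pi)$ for the leader's cost.

\begin{theorem}\label{thm}
Assume {\rm(A1)} and {\rm(A2)}. Let $v\in\cU$, and let $\pi$ be an optimal response for $N=\infty$.
\begin{enumerate}
\item[(i)] For all $t\in[0,T]$ we have $f_t=(\id,-\nabla\Psi(t,\cdot))_\#\mu_t$, so the variance condition \eqref{var} holds. For $t>0$, $\nabla\Psi(t,\cdot)$ is $C^2$ near the support of $\mu_t$.
\item[(ii)] Let $\Lambda\in\cS\cup\{0\}$. The systems \eqref{O1}, \eqref{O2} and \eqref{O3}, each closed by \eqref{close}, are equivalent: a solution of one gives solutions of the other two with the same $h$, $\sigma$ and $\cG$. For $t>0$ they are related by
\begin{gather}\label{rel}
\begin{gathered}
g_t=(\id,-\nabla\Theta(t,\cdot))_\#f_t,\qquad\Phi_1=\Theta(t,\cdot,-\nabla\Psi)\quad\mu_t\text{-a.e.},\\
\Phi_2=\dv\big(\mu_t\,\nabla_\psi\Theta(t,\cdot,-\nabla\Psi)\big)-(\pr_\xi)_\#\kappa_t .
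\end{gathered}
\end{gather}
\end{enumerate}
Suppose in addition that $v$ is stable.
\begin{enumerate}
\item[(iii)] All $v'\in\cU$ near $v$ have a unique optimal response, with state--costate law $f'$, and $j$ is Lipschitz near $v$. If $\delta_N$ is small, every optimal response $\pi^N$ of $N$ followers to such a $v'$ satisfies
\begin{equation}\label{rate}
\sup_td_1(f^N_t,f'_t)+|\cL(v',\pi^N)-j(v')|\le C\delta_N,
\end{equation}
with $C$ independent of $v'$ and $N$.
\item[(iv)] If $v$ is a local minimizer of $j$, then for some $\Lambda\in\cS$ the three systems have a solution that satisfies \eqref{stat}.
\item[(v)] If \eqref{two} holds, the three systems are solvable for $\Lambda=\Lambda^*$, and $j$ is Fr\'echet differentiable at $v$ relative to $\cU$, with gradient $\cG$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) with $\Lambda=0$ give the conclusion of \cite[Theorem~3.1]{HST} at every optimal response, without assuming \eqref{var}.
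They also express $\Phi_1$ and $\Phi_2$ through $\Theta$.
Parts (iv) and (v) require $\Lambda\in\cS$, and $0\in\cS$ only if $\rho D^2u_0$ is absolutely continuous.

The new term has a simple meaning.
If $\Lambda=\Lambda^*$ and $D^2u_0$ has no Cantor part, then \eqref{quot} gives
\[
\kappa_0=\int_{\Sigma_j}\rho(x)\,\frac{\Phi_1^+(x)-\Phi_1^-(x)}{|p^+-p^-|}\,\big(\delta_{(x,p^+)}-\delta_{(x,p^-)}\big)\dd\cH^{n-1}(x).
\]
Here $\Phi_1^\pm=-I(\cdot,p^\pm)$ are the limits of $\Phi_1$ as $t\downarrow0$ along the two optimal paths.
The quotient is the speed at which the shock moves, and $\kappa_0$ transfers the swept mass from one path to the other.

Stability can be verified without any information on the shocks.

\begin{corollary}[Weak Interaction]\label{cor}
Assume {\rm(A1)} and {\rm(A2)}.
There is $\tau_0>0$, depending on the data, such that for the kernel $\tau P$ with $|\tau|\le\tau_0$ every $v\in\cU$ is stable, and \eqref{rate} holds for all $v'\in\cU$ and all $N$.
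Hence the optimal values of the leader in the finite and in the mean-field game differ by at most $C\delta_N$, however the followers choose among their optimal responses.
\end{corollary}

The next statement shows that $\Lambda=0$ is indeed what the discrete adjoint system produces in the limit.

\begin{proposition}[Discrete Multipliers]\label{prop:disc}
Assume {\rm(A1)} and {\rm(A2)}, and let $v$ have a unique optimal response for $N=\infty$.
Suppose that no minimizer from $\{0\}\times\Omega$ is conjugate, and that $h=\cW R_0h$ only for $h=0$.
Let $\delta_N\to0$ and let $\pi^N$ be optimal responses to $v$.
For large $N$ the discrete adjoint system \eqref{disc} has a unique solution.
The empirical measures of $(\zeta_i(t),\theta_i(t))$ converge weakly to the solution $g_t$ of \eqref{close} and \eqref{O1} with $\Lambda=0$.
\end{proposition}

These hypotheses hold if $v$ is stable and $\Sigma\cap\Omega=\emptyset$.
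In that case the discrete multipliers converge and all three options give the gradient of $j$ without correction.

\subsection{Proof of Theorem~\ref{thm}}

The proof has six steps. Steps 1 to 3 give (i) and (ii), and Steps 4 to 6 treat stable controls.

\medskip\noindent\emph{Step 1: the variance.}
By Lemma~\ref{lem:resp}, $f=f^H$, and $\mu_t$ is supported in $\Omega_t$.
Part (i) follows from Lemma~\ref{lem:reg}(b).

For (ii) we fix $h\in X$.
We show that each of \eqref{O1}, \eqref{O2} and \eqref{O3} is solvable, and that every solution gives $\sigma=R_\Lambda h$.
Each closed system is then equivalent to
\begin{equation}\label{red}
h=\ell+\cW R_\Lambda h .
\end{equation}

\medskip\noindent\emph{Step 2: Options 1 and 2.}
For $(t,\xi)\in\cR$ with $\xi$ near $\Omega_t$, let $\phi(t,\xi)$ be the integral of $h$ over $[t,T]$ along the minimizer from $(t,\xi)$.
It is a $C^2$ function of $(\xi,\nabla u(t,\xi))$, so $|\nabla\phi|\le C\|h\|(1+|D^2u|)$.
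It satisfies $\phi(0,x)=I(x,\nabla u_0(x))$ and
\[
\partial_t\phi+V\cdot\nabla\phi=-h(t,\xi,\nabla u),\qquad\phi(T)=0 .
\]
Fix $x\in\cR_0\cap\Omega$. Along its minimizer, with $S=D^2u$, we have $DV=Db-\gamma^{-1}S$ and
\[
\frac{\mathrm d}{\mathrm dt}\nabla\phi=-DV^\top\nabla\phi-\nabla_\xi h-S\nabla_\psi h .
\]
Let $\eta$ be any solution of \eqref{lin} and put $r=\eta^\psi-S\eta^\xi-\nabla\phi$.
Using \eqref{ric} we find $\dot r=-DV^\top r$, and $r(T)=\eta^\psi(T)$.
So $\eta^\psi(T)=0$ holds if and only if $r\equiv0$.
Consequently \eqref{lin} has exactly one solution with $\eta^\xi(0)=\eta^\psi(T)=0$, namely the one with initial value \eqref{eta0}.
It satisfies
\begin{equation}\label{etaeq}
\eta^\psi=S\eta^\xi+\nabla\phi,\qquad\dot\eta^\xi=DV\eta^\xi+\nabla_\psi h-\gamma^{-1}\nabla\phi,\qquad|\eta_t(x)|\le C\|h\|(1+|D^2u_0(x)|).
\end{equation}

Under the substitution $\eta=\JJ^\top\theta=(-\theta^\psi,\theta^\xi)$, the characteristic equation and the boundary conditions of \eqref{O1} become this two-point problem.
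Hence the only solution of \eqref{O1} is $g_t=(\zeta_t,\JJ\eta_t)_\#\mu_0$, and it gives $\sigma=R_\Lambda h$.

If $\Theta$ solves \eqref{O2}, then $\Theta(t,Z_t)=\Theta(0,\cdot)+\int_0^th(s,Z_s)\dd s$.
Differentiating in $\zeta$ shows that $\theta=-\nabla\Theta(t,\zeta_t(x))$ solves the same two-point problem for almost every $x$.
So $-\nabla\Theta(t,\zeta_t)=\JJ\eta_t$ and $\sigma=R_\Lambda h$.
The final condition also gives $\Theta(t,\zeta_t)=-\phi(t,\xi_t)$.

To construct a solution, note that $x\mapsto\xi_T(x)$ is a diffeomorphism of $\cR_0$ onto an open set, with inverse $Y_0$.
Define the $C^1$ function $e$ by $e(\xi_T(x))=\eta^\xi_T(x)$ for $x\in\cR_0$ near $\Omega$.
Solve the transport equation backwards from $\Theta(T,\xi,\psi)=e(\xi)\cdot\psi$, for $\psi$ near $0$.
Then $-\nabla\Theta(t,\zeta_t)=\JJ\eta_t$ at $t=T$, and hence for all $t$.
This gives the initial condition and the integrability.

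\medskip\noindent\emph{Step 3: Option 3.}
The first line of \eqref{O3} means $\Phi_1=-\phi$. Define
\[
\langle\Phi_2(t),\chi\rangle=-\int\nabla\chi(\xi_t)\cdot\eta^\xi_t\dd\mu_0-\langle\kappa_t,\chi\circ\pr_\xi\rangle .
\]
By Lemma~\ref{lem:sw}(b), $\langle\kappa_t,\varphi\rangle$ depends only on the values of $\varphi\circ Z_t$ on $\cM$.
This has three consequences: $\Phi_2(t)$ is supported in $\Omega_t$; we have $\langle\kappa_t,\varphi\rangle=\langle\kappa_t,\varphi^\Psi_t\circ\pr_\xi\rangle$; and $\langle\kappa_t,\chi(t)\circ\pr_\xi\rangle$ is independent of $t$ if $\chi$ is constant along the flow of $V$.
For such $\chi$, \eqref{etaeq} gives
\[
\frac{\mathrm d}{\mathrm dt}\big[\nabla\chi(t,\xi_t)\cdot\eta^\xi_t\big]=\nabla\chi\cdot\big[\nabla_\psi h+\gamma^{-1}\nabla\Phi_1\big],
\]
and \eqref{dual} follows. Again by \eqref{etaeq},
\[
\nabla\varphi(\zeta_t)\cdot\eta_t=\nabla\varphi^\Psi_t\cdot\eta^\xi_t-\nabla_\psi\varphi\cdot\nabla\Phi_1 .
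\]
So the last line of \eqref{O3} gives $\sigma=R_\Lambda h$.
By this identity and Lemma~\ref{lem:reg}(c), the term $\nabla\varphi^\Psi_t\cdot\eta^\xi_t$ is dominated by the integrable function $C(1+|D^2u_0(x)|)$.
It tends to zero on $\cR_0$ as $t\downarrow0$, since $\eta^\xi_0=0$.
As $\langle\kappa_t,\varphi\rangle\to\langle\kappa_0,\varphi\rangle$, the initial condition holds.

For uniqueness, let $\Phi$ be the difference of two solutions $\Phi_2$.
Fix $t_2>0$ and $\chi\in C^1(\R^n)$, and put $\varphi_t=\chi\circ\pr_\xi\circ Z_{t_2}\circ Z_t^{-1}$.
The function $(\varphi_t)^\Psi_t$ is constant along the flow of $V$, so
\[
\langle\Phi(t_2),\chi\rangle=\langle\Phi(t),(\varphi_t)^\Psi_t\rangle\qquad\text{for }0<t<t_2 .
\]
Along any sequence $t\downarrow0$, the functionals $\varphi\mapsto\langle\Phi(t),\varphi^\Psi_t\rangle$ on $C^1(B)$ tend to zero pointwise.
They are uniformly bounded by the Banach--Steinhaus theorem.
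Since $\varphi_t\to\varphi_0$ in $C^1(B)$, we conclude that $\Phi(t_2)=0$.
The formulas of Steps 2 and 3 give \eqref{rel}, and (ii) is proved.

\medskip\noindent\emph{Step 4: an error bound.}
We begin with a compactness property.
Let $H_k,H'_k\in\cC$ and $\eps_k>0$, and suppose that $h_k=(H'_k-H_k)/\eps_k$ is bounded in $X$.
Put $\sigma^k=(f^{H'_k}-f^{H_k})/\eps_k$.
By Lemma~\ref{lem:lip}, $|\langle\sigma^k_t,\varphi\rangle|\le C\|\varphi\|_{C^1(B)}$. Moreover,
\[
\frac{\mathrm d}{\mathrm dt}\langle\sigma^k_t,\varphi\rangle=\langle\sigma^k_t,\JJ\nabla H_k\cdot\nabla\varphi\rangle+\int\JJ\nabla h_k\cdot\nabla\varphi\dd f^{H'_k}_t
\]
is bounded in $L^2(0,T)$ by $C\|\varphi\|_{C^2(B)}$.
So $\cW\sigma^k$ is bounded in $C^{1/2}([0,T];C^3(B))$, and it is relatively compact in $X$.

From now on let $v$ be stable, and put $E(H')=H'-\cW f^{H'}$. We claim that
\begin{equation}\label{err}
\|H'-H''\|\le C\,\|E(H')-E(H'')\|\qquad\text{for all }H',H''\in\cC\text{ near }H .
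\end{equation}
Otherwise there are $H_k,H'_k\to H$ with $\eps_k=\|H'_k-H_k\|>0$ and $h_k-\cW\sigma^k\to0$.
By compactness, a subsequence of $h_k$ converges to some $h$ with $\|h\|=1$.
Lemma~\ref{lem:lin} gives $h=\cW R_\Lambda h$ for some $\Lambda\in\cS$, which contradicts stability.

\medskip\noindent\emph{Step 5: perturbed and finite games.}
Let $v_k\to v$, $\eps_k\to0$ and $\delta_{N_k}\to0$, where $N_k=\infty$ is allowed.
Let $\pi^k$ minimize $\cF(v_k,\cdot)+\eps_k\cL(v_k,\cdot)$, with law $f^k$ and Hamiltonian $H^k$.
We show that $H^k\to H$, using only the uniqueness of $\pi$.

The curves $f^k$ are supported in $B$ and uniformly Lipschitz in time.
A subsequence converges to some $\bar f$, and then $H^k\to\bar H=H_v+\cW\bar f\in\cC$.
Lemmas~\ref{lem:lip} and~\ref{lem:resp} give $\bar f=f^{\bar H}$.
Let $\bar\pi$ be the law of the $\bar H$-minimizers. Then
\[
\cF(v_k,\pi^k)=\int_0^T\!\!\int\Big[F(\xi,v_k)+\frac{|\psi|^2}{2\gamma}\Big]\dd f^k_t\dd t\to\cF(v,\bar\pi).
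\]
As a competitor for $\pi^k$, let each follower use an $H$-minimizer from its initial state.
By Lemma~\ref{lem:lip}, the law of these paths and of their $H$-costates converges to $f$.
So the cost of the competitor tends to $\cF(v,\pi)$.
Hence $\bar\pi$ is an optimal response to $v$, which gives $\bar\pi=\pi$ and $\bar H=H$.

Thus \eqref{err} applies to all minimizers with parameters $(v',\eps,\delta_N)$ near $(v,0,0)$.
By Lemma~\ref{lem:resp}, their Hamiltonians satisfy $E(H')=H_{v'}+\eps\ell^{\pi'}+O(\delta_N)$.
For two of them, indexed by $1$ and $2$, we have
\begin{align*}
\|\ell^{\pi^1}-\ell^{\pi^2}\|&\le C\big(\|v_1-v_2\|_{L^2}+\sup_td_1(f^1_t,f^2_t)\big),\\
\sup_td_1(f^1_t,f^2_t)&\le C\big(\|H^1-H^2\|+\delta_{N_1}+\delta_{N_2}\big).
\end{align*}
We insert this in \eqref{err} and absorb the term that carries the small factor $\eps$:
\begin{equation}\label{master}
\|H^1-H^2\|+\sup_td_1(f^1_t,f^2_t)\le C\big(\|v_1-v_2\|_{L^2}+|\eps_1-\eps_2|+\delta_{N_1}+\delta_{N_2}\big).
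\end{equation}
For $N=\infty$ the Hamiltonian determines the strategy, so the minimizer is unique.
The case $\eps_1=\eps_2=0$ gives (iii).

\medskip\noindent\emph{Step 6: the leader.}
Let $N=\infty$.
For $(v',\eps)$ near $(v,0)$, let $\cV(v',\eps)$ be the minimum of $\cF(v',\cdot)+\eps\cL(v',\cdot)$.
Denote the minimizer by $\pi^\eps$ and its marginals by $\mu^\eps_t$.
For $\eps>0$ put
\[
j_\eps(v')=\frac{\cV(v',\eps)-\cV(v',0)}\eps .
\]
Optimality gives $\cL(v',\pi^\eps)\le j_\eps(v')\le j(v')$, so $|j_\eps-j|\le C\eps$ by \eqref{master}.
An increment of $\cV(\cdot,\eps)$ is bounded above and below by the increments of the cost at the two minimizers.
By \eqref{master} these bounds agree to first order.
Hence $j_\eps$ is differentiable relative to $\cU$, with the continuous gradient
\begin{equation}\label{Geps}
\cG_\eps(v')=\nabla_vJ^L(v',m^{\pi^\eps})+\beta v'+\frac1\eps\int\nabla_vF(\cdot,v')\dd(\mu^\eps_t-\mu^0_t).
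\end{equation}

Let $\eps_k\downarrow0$ and $v_k\to v$.
Let $H_k$ and $H'_k$ be the Hamiltonians for $(v_k,0)$ and $(v_k,\eps_k)$.
In the notation of Step~4, $h_k$ is bounded by \eqref{master}, and \eqref{fix} gives $h_k=\ell_k+\cW\sigma^k$ with $\ell_k\to\ell$.
By compactness and Lemma~\ref{lem:lin}, a subsequence of $h_k$ converges to a solution of \eqref{red} for some $\Lambda\in\cS$.
For this $\Lambda$ the solution is unique by stability.
Denote the corresponding function in \eqref{stat} by $\cG^\Lambda$.
By dominated convergence,
\begin{equation}\label{Glim}
\cG_{\eps_k}(v_k)\to\cG^\Lambda\quad\text{in }L^2(0,T)\text{ along the subsequence.}
\end{equation}

Suppose that $v$ minimizes $j$ on a closed neighborhood.
Then it minimizes $j_\eps$ there up to an error $C\eps$.
Ekeland's variational principle \cite{Ek} gives $v_\eps$ with $\|v_\eps-v\|_{L^2}\le\sqrt\eps$ that minimizes $j_\eps+C\sqrt\eps\,\|\cdot-v_\eps\|_{L^2}$ on this neighborhood.
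Since $\cU$ is convex,
\[
\int_0^T\cG_\eps(v_\eps)\cdot(v'-v_\eps)\dd t\ge-C\sqrt\eps\,\|v'-v_\eps\|_{L^2}\qquad\text{for all }v'\in\cU .
\]
Now \eqref{Glim} gives \eqref{stat}, which proves (iv).

Under \eqref{two}, all $R_\Lambda$ with $\Lambda\in\cS$ coincide by Lemma~\ref{lem:sw}(c).
So $\cG_\eps(v')\to\cG^{\Lambda^*}$ as $(v',\eps)\to(v,0)$, and
\begin{align*}
j(v')-j(v)&=\lim_{\eps\downarrow0}\int_0^1\big(\cG_\eps(v+s(v'-v)),\,v'-v\big)_{L^2}\dd s\\
&=\big(\cG^{\Lambda^*},v'-v\big)_{L^2}+o(\|v'-v\|_{L^2}).
\end{align*}
This proves (v). \qed

\subsection{Proof of Corollary~\ref{cor} and Proposition~\ref{prop:disc}}

\begin{proof}[Proof of Corollary~\ref{cor}]
The constants of Section~\ref{sec:2} can be chosen uniformly for $|\tau|\le1$, and $\cW$ becomes $\tau\cW$.
Let $|\tau|$ be small.
By Lemma~\ref{lem:lip} and \eqref{Rbound}, the maps $H\mapsto\tau\cW f^H$ and $\tau\cW R_\Lambda$ have Lipschitz constant at most $\frac12$.
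Then the homogeneous equation has only the zero solution, and \eqref{err} holds on all of $\cC$.
So \eqref{master} with $\eps_1=\eps_2=0$ holds without localization.
This gives uniqueness of the response and \eqref{rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
By Step~5, $H^N\to H$.
By Lemma~\ref{lem:resp} and the closed graph property, the distance of $\zeta_i(0)$ from the compact set $\cM$ tends to zero, uniformly in $i$.
No minimizer starting in $\cM$ is conjugate.
So for large $N$ the two-point problem for $\theta_i$ is uniquely solvable for given $h^N$, with $\max_{i,t}|\theta_i(t)|\le C\|h^N\|$.

Replace $\ell^N$ in \eqref{disc} by $a_N\ell^N$ with $a_N\ge0$.
Consider solutions, for $N\to\infty$, that are normalized by $a_N+\|\cW\sigma^N\|=1$.
The curves $(\zeta_i,\theta_i)$ are uniformly bounded and equicontinuous.
Along a subsequence, $a_N\to a$, the empirical measures converge to some $g_t$ uniformly in $t$, and $\cW\sigma^N$ converges in $X$.
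The limit solves \eqref{O1} with $\Lambda=0$, so Step~2 gives $h=a\ell+\cW R_0h$.
If $a=0$, then $\|h\|=1$, contrary to the hypothesis.

Hence for large $N$ the homogeneous discrete system has only the zero solution.
Since \eqref{disc} is a linear two-point problem in finite dimensions, it is uniquely solvable.
The same argument shows that its solutions are bounded and that every limit point solves \eqref{close} and \eqref{O1} with $\Lambda=0$.
That solution is unique by hypothesis.
\end{proof}

\section{Solution Method}\label{sec:4}

By Proposition~\ref{prop:disc}, a descent direction computed from the discrete adjoint system can miss the switching term, however large $N$ is.
The term is recovered if one solves the followers' problem twice, to global optimality, and takes a difference quotient whose step is large compared to $\delta_N$.

\begin{proposition}
Assume {\rm(A1)} and {\rm(A2)}. Let $v$ be stable and satisfy \eqref{two}.
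Let $\eps_N\to0$ be positive with $\delta_N/\eps_N\to0$.
Let $(\xi_i)$ minimize $\cF(v,\cdot)$ and let $(\xi_i')$ minimize $\cF(v,\cdot)+\eps_N\cL(v,\cdot)$, both with $N$ followers.
Then
\[
\nabla_vJ^L\Big(v,\frac1N\sum_{i=1}^N\tilde m(\xi'_i)\Big)+\beta v+\frac1{\eps_NN}\sum_{i=1}^N\big[\nabla_vF(\xi'_i,v)-\nabla_vF(\xi_i,v)\big]
\]
converges in $L^2(0,T)$ to the gradient $\cG^{\Lambda^*}$ of $j$ at $v$.
\end{proposition}

\begin{proof}
By \eqref{master}, this expression differs from $\cG_{\eps_N}(v)$ in \eqref{Geps} by $O(\delta_N/\eps_N)$.
By Step~6, $\cG_{\eps_N}(v)\to\cG^{\Lambda^*}$.
\end{proof}

\section{An Example}\label{sec:5}

We show that the switching term cannot be dropped from Theorem~\ref{thm}(iv). Let
\begin{gather*}
n=n_L=1,\qquad T=2,\qquad\gamma=1,\qquad P=0,\qquad U=[-a,a],\\
\tilde m(\xi)=\xi,\qquad J^F(\tilde m;v)=-\sqrt{1+\tilde m^2}-v\tilde m,\qquad J^L(v,m)=-m ,
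\end{gather*}
and let $\rho$ satisfy (A2) and be positive on $[-1,1]$.
The followers move away from the origin, and the leader pays to push them to the right.
Assumption (A1) holds. Since $\cW=0$, every control is stable.

\begin{proposition}
Let $a$ be small, and let $\beta$ be large depending on $a$.
\begin{enumerate}
\item[(a)] The cost $j$ has a minimizer. If $\delta_N\to0$, every sequence of asymptotically optimal leader controls for \eqref{game} has a subsequence that converges in $L^2$ to a minimizer of $j$.
\item[(b)] At every local minimizer of $j$, the variance condition \eqref{var} holds, but the solution of the three systems with $\Lambda=0$ violates \eqref{stat}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $v_k\rightharpoonup v$ in $L^2$, the actions converge uniformly on bounded subsets of $H^1$.
So the minimizing paths converge for almost every initial point, and $v\mapsto\int_0^Tm^\pi\dd t$ is weakly continuous.
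Since $j(v)=\frac\beta2\|v\|_{L^2}^2-\int_0^Tm^\pi\dd t$, every minimizing sequence has a subsequence that converges weakly to a minimizer, with converging norms.
By \eqref{rate} in the uniform form of Corollary~\ref{cor}, asymptotically optimal controls of the finite games form a minimizing sequence.

(b) We first show that there is a shock for every $v\in\cU$.
Consider $v=0$. The only solution of \eqref{ham} with $\xi(T)=0$ is zero.
It is not a minimizer, because its second variation at $z=\sin(\pi t/4)$ is $\int_0^2(\dot z^2-z^2)\dd t=\pi^2/16-1<0$.
So no minimizer from time $0$ ends at the origin.
A minimizer from $x=1$ cannot end at a negative point.
Otherwise, reflecting it after it reaches $0$ would give a second minimizer from that point, contrary to Lemma~\ref{lem:reg}(b).
Likewise, minimizers from $x=-1$ end at negative points.

By the closed graph property, these facts persist for initial points in $[-1,1]$ and all $v\in\cU$ if $a$ is small.
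Consider the set of $x\in[-1,1]$ having a minimizer with positive end point, and the corresponding set for negative end points.
Both are closed and nonempty, and they cover $[-1,1]$. So they share a point $x_*$.

Here $h=\ell=-\xi$, so $-I(x,p)$ is the time integral of the path from $(x,p)$.
By Lemma~\ref{lem:reg}(b), distinct minimizers from $x_*$ never meet again.
Hence $I(x_*,p^+)\ne I(x_*,p^-)$.
For every $\Lambda\in\cS$, \eqref{balance} then gives $\int_{\{x=x_*\}}\bn I\dd\Lambda\ne0$.
Since $\cG=\beta v-\langle\sigma_t,\xi\rangle$, we obtain
\begin{equation}\label{gap}
\int_0^T(\cG^\Lambda-\cG^0)\dd t=\int_0^T\langle\kappa_t,h\rangle\dd t=-\int(\bn I)^2\dd\Lambda<0 ,
\end{equation}
where $\cG^0$ belongs to $\Lambda=0$.

By \eqref{Rbound}, $|\langle\sigma_t,\xi\rangle|\le C_*$ with $C_*$ independent of $v$, $\Lambda$ and $\beta$.
For $\beta>C_*/a$, condition \eqref{stat} is therefore equivalent to $\cG=0$.
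At a local minimizer, $\cG^\Lambda=0$ for some $\Lambda\in\cS$ by Theorem~\ref{thm}(iv).
Then $\cG^0\ne0$ by \eqref{gap}. The variance condition holds by Theorem~\ref{thm}(i).
\end{proof}

The example also explains the form of the initial condition in \eqref{O3}.
The term $\kappa_0$ vanishes on functions of $\xi$ alone, so $\Phi_2(t)\to0$ in distributions for every $\Lambda$.
If the condition $\Phi_2(0)=0$ of \cite{HST} is read in this weak sense, the equilibria of the example satisfy Option~3 but not the uncorrected Options~1 and~2.
With that reading, \eqref{var} does not imply that the three systems are equivalent.

\section{Outlook}

Under (A1) and (A2), the three orders of optimization and mean-field limit agree at every optimal response, with no variance hypothesis.
At stable controls they give necessary conditions for the leader once the switching term is included.

We do not treat necessary conditions or convergence at unstable controls.
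For strong interaction the whole population may be indifferent between two responses, and we expect further multipliers as in \cite{Mi}.
Follower costs of quadratic growth and discontinuous initial densities, both used in the numerical experiments of \cite{HST}, are also outside our assumptions.

\appendix
\section{Optimality Systems}\label{app}

In \cite{HST}, the followers' optimality system is written as $\dot\zeta_i=\frac1N\sum_jG(\zeta_i,\zeta_j,v)$.
In our notation,
\[
G(\zeta,\hat\zeta,v)=\JJ\nabla_\zeta\big[H_v(\zeta)+W(\zeta,\hat\zeta)\big].
\]
The leader's adjoint equation for this constraint is
\[
\dot\theta_i=-\frac1N\sum_{j=1}^N\big[D_1G(\zeta_i,\zeta_j,v)^\top\theta_i+D_2G(\zeta_j,\zeta_i,v)^\top\theta_j\big]-\nabla_\zeta\ell^N(t,\xi_i),
\]
where $\ell^N=\ell^{\pi^N}$. Since $W$ is symmetric,
\[
D_2G(\hat\zeta,\zeta,v)^\top\hat\theta=\nabla_\zeta\big[\nabla_{\hat\zeta}W(\zeta,\hat\zeta)\cdot\JJ^\top\hat\theta\big],\qquad
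D_vG^\top\theta=\nabla_v\big[\nabla_\zeta F\cdot\JJ^\top\theta\big].
\]
With $H^N=H_v+\cW f^N$ and the transversality conditions for the free values $\psi_i(0)$ and $\xi_i(T)$, the adjoint system becomes
\begin{gather}\label{disc}
\begin{gathered}
\dot\theta_i=-D^2H^N(t,\zeta_i)\,\JJ^\top\theta_i-\nabla h^N(t,\zeta_i),\qquad\theta^\psi_i(0)=\theta^\xi_i(T)=0,\\
h^N=\ell^N+\cW\sigma^N,\qquad\langle\sigma^N_t,\varphi\rangle=\frac1N\sum_{i=1}^N\nabla\varphi(\zeta_i)\cdot\JJ^\top\theta_i .
\end{gathered}
\end{gather}
Its kinetic form is \eqref{O1} with $\Lambda=0$.
The same identities turn \eqref{O2} with $\Lambda=0$ into the OMO system of \cite{HST}, up to an additive function of $t$ in $\Theta$.
The measures $g$, $f$ and $\mu$ are called $g^{\rm OOM}$, $g^{\rm OMO}$ and $g^{\rm MOO}$ there.
Our sign of $\theta$ is the one in \cite[Theorem~3.1]{HST}.

Inserting \eqref{close} in \eqref{O3} gives
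\begin{align*}
0={}&\partial_t\Phi_1+V\cdot\nabla\Phi_1+\int K(\hat\xi,\xi)\cdot\nabla\Phi_1(t,\hat\xi)\dd\mu_t(\hat\xi)\\
&-\big\langle\Phi_2(t),\,K(\xi,\cdot)\cdot\nabla\Psi(t,\xi)+K(\cdot,\xi)\cdot\nabla\Psi(t,\cdot)\big\rangle-\ell,\\
0={}&\partial_t\Phi_2+\dv(V\Phi_2)+\dv\big(\mu\,\langle\Phi_2(t),K(\xi,\cdot)\rangle\big)-\gamma^{-1}\dv(\mu\nabla\Phi_1).
\end{align*}
These are the adjoint equations of the MOO system in \cite[Section~4]{HST}.
The nonlocal term with $\Phi_2$ in the first equation is printed there with the opposite sign.

\end{document}
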